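# Nearly Optimal Quasi-subgradient Methods for Hölder Continuous Quasi-convex Optimization Problems with Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** The dimension-free oracle complexity of quasi-convex programs with $m$ constraints is determined up to logarithmic factors. All functions are assumed to be Hölder continuous of order $p$ with modulus $L$, and a solution is assumed to lie within a known radius $R$, measured by a strongly convex distance function. One oracle call returns the value and a unit quasi-subgradient of one function. Let $N=R(L/\epsilon)^{1/p}$, where $\epsilon$ is the tolerance for the objective and the constraints. The standard quasi-subgradient method uses $\mathcal O(mN^2)$ calls. We give a randomized method that uses $\tilde{\mathcal O}(mN^{2/3}+N^2)$ expected calls in Banach spaces, and a deterministic method that uses $\tilde{\mathcal O}(mN+N^2)$ calls in Hilbert spaces. Each bound is optimal for its class of methods, up to logarithmic factors, on Euclidean balls of high dimension. For the entropy distance on large simplices at a fixed tolerance, deterministic methods can improve on $mN^2$ by at most a logarithmic factor.

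**Keywords** Quasi-convex optimization · Quasi-subgradient method · Proximal distance · Feasibility problem · Oracle complexity

**Mathematics Subject Classification (2010)** 65K05 · 90C26 · 90C60

## 1 Introduction

Quasi-convex models in fractional programming, economics and geometric reconstruction often have one constraint for each scenario or observation; see [1,12]. They take the form

$$
\begin{array}{ll}\min & f_0(x)\\ \text{s.t.} & f_i(x)\le 0,\quad i=1,\dots,m,\qquad x\in X,\end{array}\tag{1}
$$

where the $f_i$ are quasi-convex, $X$ is a simple closed convex set and $m$ is large. By bisection on the objective level, problem (1) reduces to the quasi-convex feasibility problem

$$
\text{find } x\in X \text{ such that } \max_{1\le i\le m}f_i(x)\le 0.\tag{2}
$$

The basic first-order algorithm for quasi-convex minimization is the quasi-subgradient method, analyzed by Kiwiel [13] and Konnov [14], among others. Burachik, Hu and Yang [5] replaced its Euclidean projection by a step based on the proximal distances of Auslender and Teboulle [3]. Under a Hölder condition of order $p$ with modulus $L$, these methods reach tolerance $\epsilon$ in $\mathcal O(N^2)$ iterations, where

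$$
N:=R\,(L/\epsilon)^{1/p}\tag{3}
$$

and $R$ measures the distance from the initial point to a solution. A proximal distance takes care of the set $X$, but not of the functional constraints. Each iteration on $\max_i f_i$ evaluates all $m$ functions, so the total cost is $\mathcal O(mN^2)$. Methods that select the constraints by cyclic, greedy or random rules were studied by Censor and Segal [8] and Hu et al. [11].

Much more is known for *convex* Lipschitz functions. In Euclidean spaces, Carmon et al. [6] proved that minimizing their maximum requires $\Omega(mN^{2/3}+N^2)$ evaluations. Asi et al. [2] matched this bound up to logarithmic factors with a randomized method, and the approach was carried to smooth functions on the simplex in [7]. These methods smooth the maximum and use unbiased estimates of a weighted sum of subgradients. Neither step is available for (2), because sums do not preserve quasi-convexity and a quasi-subgradient has no meaningful length. The sampling scheme of Shalev-Shwartz and Wexler [18] does not need convexity. Applied to the indicators of violated constraints, it leads to a randomized bound of order $mN+N^3$, up to logarithms.

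The aim of this paper is to find the true cost of (1) and (2). We assume that the functions are Hölder continuous and that $R$ is measured by a strongly convex distance function. Hölder continuity is stronger than the condition in [5], which is imposed only relative to the solution set. We count oracle calls, and not the work spent on auxiliary convex problems. The results are as follows.

| Methods | Upper bound | Lower bound (Theorem 5) |
|---|---|---|
| Randomized, Banach spaces | $\tilde{\mathcal O}(mN^{2/3}+N^2)$ (Theorem 1) | $\Omega(mN^{2/3}+N^2)$ on high-dimensional Euclidean balls |
| Deterministic, Hilbert spaces | $\tilde{\mathcal O}(mN+N^2)$ (Theorem 2) | $\Omega(mN+N^2)$ on high-dimensional Euclidean balls |
| Deterministic, Banach spaces | $\mathcal O(mN^2)$ (standard) | $\Omega(mN^2/\log(mN))$ for the entropy on large simplices, at a fixed tolerance |

The first row shows that quasi-convex constraints cost no more than convex ones, up to logarithms. To the best of our knowledge, the second row is new even for convex functions. The third row shows that, for general non-Euclidean distances, the standard bound cannot be substantially improved without randomization.

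Both methods generate points by minimizing the distance function over accumulated cuts, as level methods do [4,15]. The resulting path has bounded quadratic variation, and we use this fact in two ways.

- A moving average of the path stays close to a curve made of about $N^{2/3}$ line segments. On a segment, a quasi-convex function can be monitored by bisection. The randomized method combines this observation with the weight doubling of Clarkson [9].
- A suitable ordering of the constraints balances the errors along *every* path of bounded quadratic variation. This gives the deterministic method. Orderings based on vector balancing were used for herding and for smooth finite sums in [10,16].

The randomized lower bound is essentially that of [6,17], and we include a proof for completeness. The deterministic lower bounds adapt the resisting oracle that Woodworth and Srebro [19] devised for finite sums.

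Section 2 contains the setting and preliminary lemmas. The methods are stated in section 3. The upper and lower bounds are proved in section 4, and section 5 concludes.

## 2 Notations and preliminary results

Let $\mathbb E$ be a real Banach space with dual $\mathbb E^*$, and let $X\subseteq\mathbb E$ be closed and convex. We write $\mathrm{dist}(x,Z):=\inf_{z\in Z}\|x-z\|$ and $t_+:=\max\{t,0\}$. A function is quasi-convex if all its sublevel sets are convex.

**Definition 1** The quasi-subdifferential of a quasi-convex function $f:\mathbb E\to\mathbb R$ at $x$ is
$$
\partial^{\rm Q}f(x):=\{g\in\mathbb E^*:\langle g,u-x\rangle\le0\text{ whenever }f(u)<f(x)\}.
$$

If $f$ is continuous, this set contains a unit vector by the separation theorem. An *oracle call* at $(i,x)$, with $x\in X$, returns $f_i(x)$ and some $g\in\partial^{\rm Q}f_i(x)$ with $\|g\|_*=1$. The following assumptions are in force throughout.

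**Assumption 1** *Each $f_i:\mathbb E\to\mathbb R$ is quasi-convex, and $|f_i(x)-f_i(y)|\le L\|x-y\|^p$ for all $x,y\in\mathbb E$, where $L>0$ and $p\in(0,1]$ are known.*

**Assumption 2** *A lower semicontinuous function $\psi:X\to[0,+\infty]$ and a point $x_0\in X$ are given such that $\psi(x_0)=0$ and*
$$
\psi((1-\alpha)u+\alpha v)\le(1-\alpha)\psi(u)+\alpha\psi(v)-\tfrac12\alpha(1-\alpha)\|u-v\|^2
$$
*for all $u,v\in X$ and $\alpha\in(0,1)$.*

For a given $R>0$, set
$$
X_R:=\{x\in X:2\psi(x)\le R^2\},\qquad S:=\{x\in X_R:f_i(x)\le0,\ i=1,\dots,m\}.
$$
By strong convexity, $\psi$ has a unique minimizer $z$ on each nonempty closed convex set $P\subseteq X_R$, and
$$
\|u-z\|^2\le2\psi(u)-2\psi(z)\quad\text{for each }u\in P.\tag{4}
$$
In particular, $X_R$ lies in the ball of radius $R$ around $x_0$.

*Example 1* In a Hilbert space, one may take $\psi=\frac12\|\cdot-x_0\|^2$. More generally, one may take $\psi=d(\cdot,x_0)/\sigma$, where $d$ is a proximal distance with modulus $\sigma$ in the sense of [5, Definition 4]. On the unit simplex of $(\mathbb R^n,\|\cdot\|_1)$, one may take the entropy distance $\psi(x)=\sum_jx_j\ln(nx_j)$. Then $X_R=X$ for $R^2=2\ln n$.

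**Definition 2** A method *solves* (2) *with tolerance $\epsilon$* if it either returns $x\in X$ with $\max_if_i(x)\le\epsilon$, or correctly reports that $S=\emptyset$.

We assume that $m\ge2$ and that the number $N$ in (3) is at least $1$. We set $J:=\lfloor\log_2m\rfloor+1$, so that $J\ge2$ and $m<2^J$. The symbol $\tilde{\mathcal O}$ hides a factor $C\log^C(2mN)$, where $C$ depends only on $p$.

The first assertion of the next lemma is a standard property of quasi-subgradients; compare [5, Lemma 6].

**Lemma 1** *Let $\delta>0$ and $\eta:=L\delta^p$. Then the following assertions are true.*

(i) *If $f_i(z)>\eta$, $f_i(u)\le0$ and $g\in\partial^{\rm Q}f_i(z)$ is a unit vector, then $\langle g,z-u\rangle\ge\delta$.*

(ii) *If $f_i\le\theta$ on a set $Q$ and $\mathrm{dist}(x,Q)\le j\delta$ with $j\ge1$, then $f_i(x)\le\theta+j\eta$.*

*Proof* For $\|v\|\le\delta$ we have $f_i(u+v)\le\eta<f_i(z)$, and so $\langle g,u+v-z\rangle\le0$. Taking the supremum over $v$ gives (i). Assertion (ii) follows from $L(j\delta)^p\le j\eta$. ∎

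The remaining two lemmas are needed only for the deterministic method. For a tuple $e=(e_1,\dots,e_m)$ of vectors, let $\|e\|_q:=(\sum_i\|e_i\|^q)^{1/q}$. The following smoothness inequality is classical.

**Lemma 2** *Let $\mathbb E$ be a Hilbert space, $q\ge2$ and $e,\Delta\in\mathbb E^m$. Put $a_i:=\|e\|_q^{2-q}\|e_i\|^{q-2}e_i$, with $a_i:=0$ if $e_i=0$. Then $\sum_i\|a_i\|\le m^{1/q}\|e\|_q$ and*
$$
\|e+\Delta\|_q^2\le\|e\|_q^2+2\sum_i\langle a_i,\Delta_i\rangle+(q-1)\|\Delta\|_q^2.
$$

*Proof* The first claim is Hölder's inequality. Let $F(t):=\|e+t\Delta\|_q^q$. Then
$$
F''(t)\le q(q-1)\sum_i\|e_i+t\Delta_i\|^{q-2}\|\Delta_i\|^2\le q(q-1)F(t)^{1-2/q}\|\Delta\|_q^2.
$$
If $F$ has no zero, it follows that $(F^{2/q})''\le\frac2qF^{2/q-1}F''\le2(q-1)\|\Delta\|_q^2$. If $F(t_0)=0$, then $F^{2/q}=(t-t_0)^2\|\Delta\|_q^2$, and the same final bound holds. Taylor's formula completes the proof. ∎

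In the next lemma, the ordering is chosen before the points $z_s$ are known.

**Lemma 3** *Let $M=2^h$ vectors in a Hilbert space have sum zero and norms at most $\lambda$. One can compute an ordering $b_1,\dots,b_M$ of them with the following property. If points $z_s$ and numbers $E_s$ satisfy $\|z_t-z_s\|^2\le E_t-E_s$ for all $1\le s\le t\le M$, then*
$$
\sum_{s=1}^M\langle b_s,z_s\rangle\le h\lambda\sqrt{M(E_M-E_1)/2}.
$$

*Proof* We split the vectors into halves recursively. To split a block $I$, pair its vectors arbitrarily. Give the differences of the pairs signs one after another, so that each signed difference has a nonpositive inner product with the sum of the preceding ones. The signs assign one vector of each pair to the first half $I'$ and the other to the second half $I''$. Writing $B_I$ for the sum of the vectors in $I$, we obtain
$$
\|B_{I'}-B_{I''}\|^2\le\tfrac{|I|}2(2\lambda)^2=2|I|\lambda^2.
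$$
After $h$ levels of splitting we have an ordering in which each block is an interval of positions.

Let $z_I$ be the mean of the $z_s$ over $s\in I$, and let $E(I):=E_{\max I}-E_{\min I}$. Then $\|z_{I'}-z_{I''}\|^2\le E(I)$, and hence
$$
\langle B_{I'},z_{I'}\rangle+\langle B_{I''},z_{I''}\rangle-\langle B_I,z_I\rangle
=\tfrac12\langle B_{I'}-B_{I''},z_{I'}-z_{I''}\rangle\le\lambda\sqrt{|I|E(I)/2}.
$$
Sum this over all blocks that were split. The left side telescopes to $\sum_s\langle b_s,z_s\rangle$, since the vectors have sum zero. By the Cauchy–Schwarz inequality, each of the $h$ levels contributes at most $\lambda\sqrt{M(E_M-E_1)/2}$ to the right side. ∎

## 3 Quasi-subgradient methods for many constraints

Both methods use parameters $\eta>0$ and $\delta:=(\eta/L)^{1/p}$, and we write $D:=R/\delta$. They maintain a closed convex set $P$ and the minimizer $z$ of $\psi$ on $P$. Initially $P=X_R$ and $z=x_0$. This pair is changed only by the following procedure.

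**Algorithm 1 (Visit to constraint $i$)** Call the oracle at $(i,z)$ to obtain $f_i(z)$ and $g$. If $f_i(z)\le\eta$, the visit is complete. Otherwise make the cut
$$
P:=P\cap\{u:\langle g,z-u\rangle\ge\delta\}.
$$
If $P=\emptyset$, stop the whole method and report that $S=\emptyset$. If not, set $z:=\arg\min_P\psi$ and repeat.

A completed visit to $i$ thus ends in the convex set
$$
K_i:=\{x\in X_R:f_i(x)\le\eta\}.
$$

**Proposition 1** *For any sequence of visits, the following assertions are true.*

(i) *$S\subseteq P$ at all times. Hence a report that $S=\emptyset$ is correct.*

(ii) *If $z'$ is generated after $z$, then $\|z'-z\|^2\le2\psi(z')-2\psi(z)$. The total increase of $2\psi$ is at most $R^2$.*

(iii) *The first $T$ visits use at most $T+D^2+1$ oracle calls.*

*Proof* Assertion (i) follows from Lemma 1(i). Assertion (ii) follows from (4), because the sets $P$ decrease. Each cut that leaves $P$ nonempty moves $z$ by at least $\delta$, so there are at most $D^2$ such cuts. Every other call completes a visit or stops the method. ∎

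*Remark 1* Take $\eta=\epsilon$ and visit $1,\dots,m$ cyclically until a whole cycle makes no cut. By Proposition 1, this solves (2) with $\mathcal O(mN^2)$ calls, which is the standard bound. Only $\mathcal O(N^2)$ of these calls produce cuts. The rest are spent looking for a violated constraint.

The randomized method keeps a moving average $y_t$ of the points $z$, and a forecast $\hat y_t$ of this average that moves along line segments. Each constraint has an integer level $\ell_i$. Level $0$ means that the constraint has not yet been found nearly satisfied at the average. Once it has, its level records how far its value has since risen. The parameters are
$$
\eta:=\frac{\epsilon}{4J+7},\qquad\theta_l:=(4l+3)\eta,\qquad\Lambda:=JD\ln(2D),
$$
$$
\nu:=\lceil256\Lambda^2/J\rceil,\qquad T:=J\nu,\qquad\tau:=\ln(2D)/\nu.
$$

**Algorithm 2 (Randomized method)** Visit $1,\dots,m$ once, and let $z_0$ be the resulting point. Set $y_0=\hat y_0=\bar z:=z_0$ and $\ell_i:=0$ for all $i$. For $t=0,\dots,T-1$, perform the following steps.

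1. With probability $\frac12$, draw $i_t$ with probabilities proportional to $2^{\ell_i}$. Otherwise draw $i_t$ uniformly from $\{i:\ell_i=0\}$, or from all indices if this set is empty. Visit $i_t$, and let $z_{t+1}$ be the resulting point.
2. Set $y_{t+1}:=(1-\tau)y_t+\tau z_t$ and $\hat y_{t+1}:=(1-\tau)\hat y_t+\tau\bar z$. If $\|\hat y_{t+1}-y_{t+1}\|>\delta$, *reset* $\hat y_{t+1}:=y_{t+1}$ and $\bar z:=z_{t+1}$.
3. For each $i$ with $\ell_i\ge1$ and $f_i(\hat y_{t+1})>\theta_{\ell_i}$, increase $\ell_i$ by one. If some level exceeds $J+1$, the run fails.
4. If $\nu$ divides $t+1$, set $\ell_i:=1$ for each $i$ with $\ell_i=0$ and $f_i(y_{t+1})\le\theta_0$.

If all levels are positive at the end, return $\hat y_T$. Otherwise the run fails. After a failure, start a new independent run.

Step 3 is not carried out by evaluating all the functions at every iteration. Its implementation is given in the proof of Lemma 5.

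The deterministic method works in a Hilbert space. It builds one average of points of $K_i$ for each $i$, and orders the visits so that these $m$ averages stay together. Set
$$
\eta:=\epsilon/2,\qquad G:=\lceil(12+2\sqrt J)D\rceil,
$$
and let $M=2^h$ be the least power of two with $M\ge2m$ and $M\ge h^2G$.

**Algorithm 3 (Deterministic method)** Set $s_i:=0$ for all $i$. Perform the following sweep $G$ times, and then return $s_1/G$.

1. Put $e_i:=s_i-s_1$. Define $a_2,\dots,a_m$ as in Lemma 2 with $q=J$, and put $a_1:=-\sum_{i\ge2}a_i$.
2. Choose positive integers $n_i$ with $\sum_in_i=M$ and $\|a_i\|/n_i\le\lambda:=\frac2M\sum_j\|a_j\|$.
3. Form a list with $n_i$ copies of each index $i$, and attach the vector $a_i/n_i$ to each copy. Order the list by Lemma 3, and visit the indices in this order.
4. Let $v_i$ be the mean of the $n_i$ points at which the visits to $i$ ended. Set $s_i:=s_i+v_i$.

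Step 2 is trivial if $\lambda=0$. Otherwise the numbers $\max\{1,\lceil\|a_i\|/\lambda\rceil\}$ have sum at most $M/2+m\le M$, and it suffices to increase one of them.

## 4 Convergence analysis

### 4.1 Oracle complexity

#### 4.1.1 Randomized method

We consider one run of Algorithm 2 whose initial visits are completed. Then every $K_i$ is nonempty, and $\rho_i(x):=\mathrm{dist}(x,K_i)$ is at most $2R$ on $X_R$. These distances occur only in the analysis. All the points $y_t$ and $\hat y_t$ lie in $X_R$, and $\|\hat y_t-y_t\|\le\delta$ after Step 2. We write $\ell_i(t)$ for the level of $i$ after iteration $t-1$, with $\ell_i(0)=0$.

The parameters satisfy
$$
\tau TR/\delta=\Lambda,\qquad 8\tau R\sqrt T\le\delta/2,\qquad 2R(1-\tau)^\nu\le\delta.\tag{5}
$$
In particular, $\|y_{t+1}-y_t\|\le2R\tau\le\delta$. If $Q\supseteq K_i$ is convex, the convexity of $\mathrm{dist}(\cdot,Q)$ gives
$$
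\mathrm{dist}(y_t,Q)\le(1-\tau)^{t-s}\mathrm{dist}(y_s,Q)+\tau\sum_{u=s}^{t-1}\rho_i(z_u)\quad\text{for }s\le t.\tag{6}
$$

The next lemma replaces the convexity of $f_i$. It shows that a constraint can leave a level only after the points $z_u$ have accumulated a fixed amount of distance from $K_i$ *while the constraint was at that level*.

**Lemma 4** *The following assertions are true.*

(i) *If $\ell_i(t)\ge1$, then $f_i(\hat y_t)\le\theta_{\ell_i(t)}$.*

(ii) *If $i$ reaches level $l\ge1$ at time $s$ and level $l+1$ at time $t$, then $\tau\sum_{u=s}^{t-1}\rho_i(z_u)>\delta$.*

*Proof* Fix $i$ and argue by induction on the level $l$. Suppose that $i$ reaches level $l$ at time $s$, and let
$$
Q:=\{x\in X_R:f_i(x)\le\theta_{l-1}\}\supseteq K_i.
$$
If $l=1$, then $y_s\in Q$ by Step 4. If $l\ge2$, then $\hat y_{s-1}\in Q$ by assertion (i) for level $l-1$. In both cases $\mathrm{dist}(y_s,Q)\le2\delta$. By (6),
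$$
\mathrm{dist}(\hat y_t,Q)\le3\delta+\tau\sum_{u=s}^{t-1}\rho_i(z_u)\quad\text{for each }t\ge s.
$$
As long as the last term is at most $\delta$, Lemma 1(ii) gives $f_i(\hat y_t)\le\theta_{l-1}+4\eta=\theta_l$. This proves (ii), and it proves (i) at time $s$. At later times at which the level is still $l$, assertion (i) holds by Step 3. ∎

**Lemma 5** *One run can be implemented with $\mathcal O(m\Lambda^{2/3}\log\Lambda+\Lambda^2)$ oracle calls.*

*Proof* We first bound the number $r$ of resets. Let $E_t:=2\psi(z_t)$, and let $s<t$ be consecutive reset times, where time $0$ serves as the first value of $s$. Just before the reset at time $t$, Proposition 1(ii) gives
$$
\delta<\|\hat y_t-y_t\|=\Big\|\tau\sum_{u=s}^{t-1}(1-\tau)^{t-1-u}(z_s-z_u)\Big\|\le\tau(t-s)\sqrt{E_t-E_s}.
$$
Raise this to the power $2/3$ and sum over the resets. By Hölder's inequality,
$$
r(\delta/\tau)^{2/3}\le\sum(t-s)^{2/3}(E_t-E_s)^{1/3}\le T^{2/3}R^{2/3}.
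$$
Hence $r\le\Lambda^{2/3}$ by (5).

We now implement Step 3. From any time $s$ until the next reset, the forecast follows the known path
$$
t\mapsto\bar z+(1-\tau)^{t-s}(\hat y_s-\bar z),
$$
which moves monotonically along a segment in $X_R$. Let $\ell_i(s)\ge1$. By quasi-convexity and Lemma 4(i), the times $t\in\{s,\dots,T\}$ at which $f_i\le\theta_{\ell_i(s)}$ on this path form an interval that starts at $s$. Bisection finds its last element with at most $\lceil\log_2(T+1)\rceil$ calls. This element determines the outcome of the test in Step 3 until the next reset or the next change of $\ell_i$.

At a reset, we perform Step 3 directly with at most $m$ calls and repeat the bisection for all constraints of positive level. We also repeat it for any constraint whose level has changed. There are at most $m(r+J+1)$ bisections in all. Step 4 uses at most $mJ$ calls, and the visits use at most $m+T+D^2+1$ calls. Since $D\ge J$, we have $J\le\Lambda^{2/3}$. Together with $T=\mathcal O(\Lambda^2)$, this gives the claim. ∎

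**Theorem 1** *Let $\mathbb E$ be a Banach space, and suppose that Assumptions 1 and 2 are satisfied. Then Algorithm 2 terminates almost surely and solves* (2) *with tolerance $\epsilon$. Its expected number of oracle calls is*
$$
\mathcal O(m\Lambda^{2/3}\log\Lambda+\Lambda^2)=\tilde{\mathcal O}(mN^{2/3}+N^2).
$$

*Proof* A report that $S=\emptyset$ is correct by Proposition 1(i). A returned point satisfies $f_i(\hat y_T)\le\theta_{J+1}=\epsilon$ for all $i$, by Lemma 4(i). Moreover, $D=(4J+7)^{1/p}N$, so that $\Lambda=\tilde{\mathcal O}(N)$. In view of Lemma 5, it remains to show that a run fails with probability at most $\frac12$.

Let $W_t:=\sum_i2^{\ell_i(t)}$ and $U_t:=\{i:\ell_i(t)=0\}$. For each iteration $t$ that is started, put
$$
\alpha_t:=\frac1{W_t}\sum_i2^{\ell_i(t)}\rho_i(z_t),\qquad\beta_t:=\frac1{|U_t|}\sum_{i\in U_t}\rho_i(z_t),
$$
with $\beta_t:=0$ if $U_t=\emptyset$. Sums over $t$ below run over these iterations.

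Given the past, the expectation of $\rho_{i_t}(z_t)$ is at least $(\alpha_t+\beta_t)/2$. If the visit to $i_t$ is completed, then $\rho_{i_t}(z_t)\le\|z_{t+1}-z_t\|$. At most one visit is not completed. Thus Proposition 1(ii) and the Cauchy–Schwarz inequality give
$$
\sum_t\rho_{i_t}(z_t)\le R\sqrt T+2R\le2R\sqrt T.
$$
The expectation of $\sum_t(\alpha_t+\beta_t)$ is therefore at most $4R\sqrt T$. By Markov's inequality and (5), with probability at least $\frac12$,
$$
\tau\sum_t(\alpha_t+\beta_t)\le\delta/2.\tag{7}
$$
We show that (7) excludes both kinds of failure.

*No level exceeds $J+1$.* By Lemma 4(ii), for each $i$ and $t$,
$$
2^{\ell_i(t)}\le2+\sum_{l=1}^{\ell_i(t)-1}2^l\le2+\frac\tau\delta\sum_{u<t}2^{\ell_i(u)}\rho_i(z_u).
$$
Summing over $i$, we obtain
$$
W_t\le\Phi_t:=2m+\frac\tau\delta\sum_{u<t}W_u\alpha_u.
$$
Hence $\Phi_{t+1}\le(1+\tau\alpha_t/\delta)\Phi_t$, and (7) yields $W_t\le2m\exp(1/2)<2^{J+2}$. So every level is at most $J+1$.

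*Every level becomes positive.* Divide the run into $J$ stages of $\nu$ iterations. During a stage, $U_t$ is a fixed set $U$; suppose that it is nonempty. Let $y$ be the moving average at the end of the stage. By (5) and (6),
$$
\rho_i(y)\le\delta+\tau\sum_{t\text{ in the stage}}\rho_i(z_t).
$$
By (7), the mean of the last term over $i\in U$ is at most $\delta/2$. So at least half of the indices in $U$ satisfy $\rho_i(y)\le2\delta$. For these, Lemma 1(ii) gives $f_i(y)\le3\eta=\theta_0$, and they leave $U$ in Step 4. After $J$ stages, $|U|\le m2^{-J}<1$. The proof is complete. ∎

#### 4.1.2 Deterministic method

**Theorem 2** *Let $\mathbb E$ be a Hilbert space, and suppose that Assumptions 1 and 2 are satisfied. Then Algorithm 3 solves* (2) *with tolerance $\epsilon$. Its number of oracle calls is*
$$
\mathcal O(mG+G^2\log^2G)=\tilde{\mathcal O}(mN+N^2),\qquad\text{where }G=\mathcal O\big(2^{1/p}N\sqrt{\log m}\big).
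$$

*Proof* By Proposition 1(iii), there are at most $GM+D^2+1$ calls. Since $M=\mathcal O(m+G\log^2G)$, the count follows. It remains to check the returned point when all visits are completed.

Let $\omega_k$ be the value of $\|(s_i-s_1)_i\|_J$ after $k$ sweeps, so that $\omega_0=0$. Let $\mathcal E_k$ be the increase of $2\psi(z)$ during sweep $k$, so that $\sum_k\mathcal E_k\le R^2$. Sweep $k$ adds $\Delta_i:=v_i-v_1$ to $e_i$. Any two points generated in this sweep are at distance at most $\sqrt{\mathcal E_k}$. Since $m^{1/J}\le2$, we obtain
$$
\|\Delta\|_J^2\le4\mathcal E_k.\tag{8}
$$

Lemma 2 gives $\sum_{i\ge2}\|a_i\|\le2\omega_{k-1}$, and hence $\lambda\le8\omega_{k-1}/M$. Let $b_1,\dots,b_M$ be the ordered vectors of the sweep, and let $z_1,\dots,z_M$ be the end points of its visits. By Proposition 1(ii), Lemma 3 applies with $E_s=2\psi(z_s)$. Using $M\ge h^2G$, we get
$$
\sum_{i\ge2}\langle a_i,\Delta_i\rangle=\sum_{i=1}^m\langle a_i,v_i\rangle=\sum_{s=1}^M\langle b_s,z_s\rangle
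\le h\lambda\sqrt{M\mathcal E_k/2}\le4\sqrt2\,\omega_{k-1}\sqrt{\mathcal E_k/G}.\tag{9}
$$
Since $\Delta_1=0$, Lemma 2 together with (8) and (9) yields
$$
\omega_k^2\le\omega_{k-1}^2+12\,\omega_{k-1}\sqrt{\mathcal E_k/G}+4J\mathcal E_k.
$$
Let $\omega:=\max_{k\le G}\omega_k$. As $\sum_{k\le G}\sqrt{\mathcal E_k/G}\le R$, summation gives $\omega^2\le12R\omega+4JR^2$. Therefore
$$
\omega\le(12+2\sqrt J)R\le G\delta.
$$
At the end, $s_i/G$ is a convex combination of points of $K_i$, and $\|s_i/G-s_1/G\|\le\delta$. Lemma 1(ii) shows that $f_i(s_1/G)\le2\eta=\epsilon$ for each $i$. ∎

### 4.2 Optimization and convergence rates

The two theorems carry over to problem (1), whose optimal value we denote by $f^*$.

**Theorem 3** *Suppose that $f_0,\dots,f_m$ satisfy Assumption 1, that Assumption 2 holds, and that* (1) *has an optimal solution in $X_R$. Then a point $x\in X$ with*
$$
f_0(x)\le f^*+\epsilon\quad\text{and}\quad f_i(x)\le\epsilon,\quad i=1,\dots,m,
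$$
*can be found with $\tilde{\mathcal O}(mN^{2/3}+N^2)$ expected oracle calls. If $\mathbb E$ is a Hilbert space, such a point can also be found deterministically with $\tilde{\mathcal O}(mN+N^2)$ calls.*

*Proof* To test a level $c$, apply Algorithm 2 or 3 with tolerance $\epsilon/2$ to the functions $f_0-c,f_1,\dots,f_m$. A report of infeasibility implies $c<f^*$.

Start with $c_\pm:=f_0(x_0)\pm LR^p$. Then $c_-\le f^*\le c_+$, so the test of $c_+$ returns a point. Repeatedly test the midpoint of $[c_-,c_+]$. Let it replace $c_+$ if a point is returned, and $c_-$ otherwise. After $\mathcal O(\log(2N))$ tests we have $c_+-c_-\le\epsilon/2$, and still $c_-\le f^*$. The point returned for $c_+$ has the required properties. ∎

The same bisection, applied to $f_1-c,\dots,f_m-c$, minimizes $\max_if_i$ within the same bounds when a minimizer lies in $X_R$. Under a weak sharp minimum property, restarts give linear convergence.

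**Theorem 4** *Let $\mathbb E$ be a Hilbert space, and let Assumption 1 hold. Suppose that the solution set $X^*$ of* (2) *satisfies $\mathrm{dist}(x_0,X^*)\le R$ and that, for a known $\mu\in(0,L]$,*
$$
\max_i\,(f_i(x))_+\ge\mu\,\mathrm{dist}^p(x,X^*)\quad\text{for each }x\in X.
$$
*Put $\kappa:=(L/\mu)^{1/p}$. Then one can generate points $x_k\in X$ with $\mathrm{dist}(x_k,X^*)\le2^{-k}R$. Each point costs $\tilde{\mathcal O}(m\kappa^{2/3}+\kappa^2)$ expected calls with Algorithm 2, or $\tilde{\mathcal O}(m\kappa+\kappa^2)$ calls with Algorithm 3. The hidden factors do not depend on $k$.*

*Proof* Given $x_k$, run the algorithm with $\psi=\frac12\|\cdot-x_k\|^2$, radius $R_k:=2^{-k}R$ and tolerance $\mu(R_k/2)^p$. For this run, $S\ne\emptyset$ and $N=2\kappa$. The returned point $x_{k+1}$ satisfies $\mathrm{dist}(x_{k+1},X^*)\le R_k/2$. ∎

### 4.3 Lower bounds

We now allow arbitrary methods that access the $f_i$ only through oracle calls at points of $X$. An instance consists of the functions and their oracle. We normalize $L=1$.

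**Theorem 5** *Let $m\ge2$ and $p\in(0,1]$. The following worst-case bounds hold for solving* (2) *with tolerance $\epsilon$ under Assumptions 1 and 2, even on instances with $S\neq\emptyset$.*

(i) *Let $N\ge5$, and let $X$ be the Euclidean unit ball of $\mathbb R^n$, where $n$ is sufficiently large in terms of $m$ and $N$. Let $\psi=\frac12\|\cdot\|^2$, $R=1$ and $\epsilon=N^{-p}$. A randomized method that succeeds with probability at least $\frac12$ on every instance needs more than*
$$
\max\Big\{\frac m{16}\big\lfloor(N/5)^{2/3}\big\rfloor,\ \lfloor N^2/5\rfloor-1\Big\}\quad\text{calls}.
$$

(ii) *In the setting of* (i), *a deterministic method also needs more than $\lfloor m/2\rfloor\lfloor N/3\rfloor$ calls.*

(iii) *Let $k\ge1$ be an integer and $n=(4km)^k$. Let $X$ be the unit simplex of $(\mathbb R^n,\|\cdot\|_1)$ with the entropy distance. Let $R^2=2\ln n$ and $\epsilon=5^{-p}$, so that $N^2=50k\ln(4km)$. A deterministic method needs more than*
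$$
k\lfloor m/2\rfloor\ge\frac{mN^2}{150\ln(4mN^2)}\quad\text{calls}.
$$

*Proof* We take $f_i=\varphi_i^p$, where the $\varphi_i$ are nonnegative, convex and $1$-Lipschitz, and have a common zero in $X$. Then Assumption 1 holds. Where $\varphi_i>0$, the oracle normalizes a subgradient of $\varphi_i$, which is necessarily nonzero. Where $\varphi_i=0$, it returns a fixed unit vector. Both answers are quasi-subgradients of $f_i$. Since a report of infeasibility would be wrong, we may assume that the method returns a point.

In (i) and (ii) we use orthonormal vectors $e_1,\dots,e_k$, and we write
$$
a:=k^{-1/2},\qquad\xi_0(x):=a,\qquad\xi_j(x):=\langle e_j,x\rangle\quad(j=1,\dots,k).
$$
The common zero will be $a\sum_je_j\in X$.

(i) Choose the orthonormal system uniformly at random, and put $\gamma:=a/(6k)$. We use two families of affine functions $r_j$ and indices $I_j$, $j=1,\dots,k$.

- (A) $k=\lfloor(N/5)^{2/3}\rfloor$ and $r_j=\frac12(\xi_{j-1}-\xi_j)-\gamma$. The $I_j$ are uniform on $\{1,\dots,m\}$ and independent of each other and of the vectors.
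- (B) $k=\lfloor N^2/5\rfloor$, $r_j=a-\xi_j-2j\gamma$, and $I_j=1$.

Let $\varphi_i$ be the maximum of $0$ and of those $r_j$ with $I_j=i$. Where $\varphi_i>0$, the oracle uses the gradient of the maximal piece with the smallest index.

Suppose that $\xi_k(x)\le\gamma$. In case (A), $\sum_jr_j(x)\ge a/4$, so some $r_j(x)\ge a/(4k)>1/N$. In case (B), $r_k(x)\ge a/2>1/N$. In both cases $x$ is not an acceptable output.

Fix the random seed of a method that makes at most $Q$ calls, where $Q\le km/16$ in case (A) and $Q\le k-1$ in case (B). Run it against the following simulated oracle, which keeps a counter $j$, initially $0$. On a call $(i,x)$, the counter is increased by one if $j<k$ and $i=I_{j+1}$. The answer is then computed from the pieces whose index is at most the counter.

Call a query point or the output *regular* if $|\xi_l(x)|\le\gamma$ for all $l>j$, where $j$ is the counter at the moment the point is produced. At a regular query point, the simulated and true answers agree. Indeed, for $l\ge j+2$ we have $r_l(x)\le0$ in case (A), and $r_l(x)\le r_{j+1}(x)$ in case (B).

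Consider the event that the counter equals $j$ when the $t$-th point is produced. This event, and the point on this event, are determined by $I_1,\dots,I_k$ and $e_1,\dots,e_j$. Given these, each $e_l$ with $l>j$ is uniform on the unit sphere of a subspace of dimension $n-j$. By Chebyshev's inequality, the probability that some point is not regular is at most
$$
\frac{(Q+1)k}{\gamma^2(n-k)},
$$
which is less than $\frac14$ for large $n$.

In case (B), the counter never reaches $k$. In case (A), condition on the vectors and on $I_1,\dots,I_{j-1}$. Once the counter is $j-1$, the method follows a fixed sequence of calls until it hits the index $I_j$. So the counter moves from $j-1$ to $j$ within $m/8$ calls with probability at most $\frac18$. If it reaches $k$ within $km/16$ calls, at least $k/2$ of its moves are of this kind. By Markov's inequality, this has probability at most $\frac14$.

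Thus, with probability greater than $\frac12$, all points are regular and the final counter is less than $k$. In that event the true and simulated runs coincide, and the output satisfies $\xi_k\le\gamma$. Averaging over the seed gives an instance on which the success probability is less than $\frac12$.

(ii) Let $k=\lfloor N/3\rfloor$. Suppose that a deterministic method makes at most $k\lfloor m/2\rfloor$ calls. Adding dummy calls if necessary, divide them into $k$ phases of $\lfloor m/2\rfloor$ calls. We count the output $\hat x$ as a point of the last phase.

At the end of phase $j$, choose a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1}$ and to all points of phases $1,\dots,j$. Let $O_j$ be the set of indices not called during phase $j$, so that $|O_j|\ge m/2$. Define
$$
r_j:=(\xi_{j-1}-\xi_j)_+,\qquad\varphi_i:=\frac12\Big(\sum_{j:\,i\in O_j}r_j^2\Big)^{1/2}.
$$
Each $\varphi_i$ is convex and $1$-Lipschitz, and it is differentiable where it is positive.

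For a call $(i,x)$ in phase $j$, we have $i\notin O_j$, and $r_l(x)=0$ for all $l>j$. So the answer depends only on the pieces $r_1,\dots,r_{j-1}$ and the sets $O_1,\dots,O_{j-1}$, which are already fixed. The construction is therefore consistent.

Since $\xi_k(\hat x)=0$, we have $\sum_jr_j(\hat x)\ge a$, and so $\sum_jr_j(\hat x)^2\ge k^{-2}$. Hence the mean of $\varphi_i(\hat x)^2$ over $i$ is at least $1/(8k^2)>N^{-2}$, and $\hat x$ is not acceptable.

(iii) Use phases and sets $O_j$ as in (ii). Put $\gamma:=1/(4k)$, $A_0:=\{1,\dots,n\}$ and $x(A):=\sum_{s\in A}x_s$.

At the end of phase $j$, split $A_{j-1}$ into $4km$ parts of equal size. The phase has at most $m$ points, and each of them gives mass greater than $\gamma$ to fewer than $4k$ parts. So there is a part $A_j$ with $x(A_j)\le\gamma$ for every point $x$ of the phase. Define
$$
r_j(x):=\big(x(A_{j-1}\setminus A_j)-\gamma\big)_+,\qquad\varphi_i:=\sum_{j:\,i\in O_j}r_j.
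$$
The sets $A_{j-1}\setminus A_j$ are disjoint, so each $\varphi_i$ is $1$-Lipschitz for $\|\cdot\|_1$. All the $\varphi_i$ vanish at the vertex indexed by the singleton $A_k$. As a subgradient of $\varphi_i$ at $x$, use the sum of the gradients of its pieces that are positive at $x$.

For a call $(i,x)$ in phase $j$, again $i\notin O_j$ and $r_l(x)=0$ for $l>j$. So the construction is consistent. Finally,
$$
\sum_jr_j(\hat x)\ge1-(k+1)\gamma\ge\tfrac12.
$$
Hence $\varphi_i(\hat x)\ge\frac14>\frac15$ for some $i$, and $\hat x$ is not acceptable. The proof is complete. ∎

*Remark 2* (a) Stopping a method after twice its expected number of calls shows that Theorem 5(i) also bounds the expected cost, up to a factor of two. Taking $f_0=0$ transfers all the lower bounds to problem (1).

(b) For $p=1$ the instances are convex, and the proofs are unchanged if the oracle returns subgradients without normalization. Theorems 2 and 5 therefore also determine, up to logarithms, the dimension-free deterministic complexity of minimizing the maximum of $m$ convex Lipschitz functions on a Euclidean ball.

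(c) In Theorem 5(iii) with $m=k$, deterministic methods need $\Omega(m^2)$ calls. Algorithm 2 uses $\tilde{\mathcal O}(m^{4/3})$ expected calls in the same setting.

## 5 Conclusion

For Hölder continuous quasi-convex programs with $m$ constraints and a strongly convex distance function, the standard cost $mN^2$ can be reduced to $\tilde{\mathcal O}(mN^{2/3}+N^2)$ by randomization. In Hilbert spaces, it can be reduced to $\tilde{\mathcal O}(mN+N^2)$ deterministically. Both dimension-free bounds are optimal up to logarithmic factors. The entropy example shows that the deterministic improvement does not extend to all non-Euclidean geometries.

We do not know whether the logarithmic factors are necessary. Theorem 5(iii) also leaves open the deterministic complexity on simplices whose dimension is only polynomial in $m$ and $1/\epsilon$.

## References

1. A. Agrawal and S. Boyd. Disciplined quasiconvex programming. *Optimization Letters*, 14:1643–1657, 2020.
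2. H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Stochastic bias-reduced gradient methods. In *Advances in Neural Information Processing Systems*, 2021.
3. A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM Journal on Optimization*, 16(3):697–725, 2006.
4. A. Ben-Tal and A. Nemirovski. Non-Euclidean restricted memory level method for large-scale convex optimization. *Mathematical Programming*, 102:407–456, 2005.
5. R. S. Burachik, Y. Hu, and X. Yang. Interior quasi-subgradient method with non-Euclidean distances for constrained quasi-convex optimization problems in Hilbert spaces. *Journal of Global Optimization*, 83:249–271, 2022.
6. Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. Thinking inside the ball: Near-optimal minimization of the maximal loss. In *Conference on Learning Theory*, 2021.
7. Y. Carmon, A. Jambulapati, Y. Jin, and A. Sidford. A whole new ball game: A primal accelerated method for matrix games and minimizing the maximum of smooth functions. In *ACM-SIAM Symposium on Discrete Algorithms*, 2024.
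8. Y. Censor and A. Segal. Algorithms for the quasiconvex feasibility problem. *Journal of Computational and Applied Mathematics*, 185(1):34–50, 2006.
9. K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499, 1995.
10. N. Harvey and S. Samadi. Near-optimal herding. In *Conference on Learning Theory*, 2014.
11. Y. Hu, G. Li, C. K. W. Yu, and T. L. Yip. Quasi-convex feasibility problems: Subgradient methods and convergence rates. *European Journal of Operational Research*, 298(1):45–58, 2022.
12. Q. Ke and T. Kanade. Quasiconvex optimization for robust geometric reconstruction. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 29(10):1834–1847, 2007.
13. K. C. Kiwiel. Convergence and efficiency of subgradient methods for quasiconvex minimization. *Mathematical Programming*, 90:1–25, 2001.
14. I. V. Konnov. On convergence properties of a subgradient method. *Optimization Methods and Software*, 18(1):53–62, 2003.
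15. C. Lemaréchal, A. Nemirovskii, and Y. Nesterov. New variants of bundle methods. *Mathematical Programming*, 69:111–147, 1995.
16. Y. Lu, W. Guo, and C. De Sa. GraB: Finding provably better data permutations than random reshuffling. In *Advances in Neural Information Processing Systems*, 2022.
17. A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.
18. S. Shalev-Shwartz and Y. Wexler. Minimizing the maximal loss: How and why. In *International Conference on Machine Learning*, 2016.
19. B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *Advances in Neural Information Processing Systems*, 2016.
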